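\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title{The Exact Trapping Exponent for Distributed Stochastic Approximation with Random Nonlinear Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed stochastic approximation in which the averaging step is a random, possibly nonlinear, nonexpansive paracontraction. An example is gossip over failing links followed by local projections. We bound the probability that the iterates, started at time $n_0$ in the domain of an attractor, fail to be trapped by it. The bound is exponentially small in the inverse stepsize $1/a(n_0)$. Its exponent is the value of a deterministic control problem with free jumps, and we prove a matching lower bound. This extends the bound of Dolhare and Borkar \cite{DB} and makes it sharp.
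\end{abstract}

\section{Introduction}

The scheme of Tsitsiklis, Bertsekas and Athans \cite{TBA} couples $M$ stochastic approximations in $\mathbb{R}^d$ through a gossip step. Gossip acts with full strength while the stepsizes $a(n)$ tend to zero, so the agents reach consensus and then follow a single averaged ordinary differential equation (ODE). Dolhare and Borkar \cite{DB} quantified this for a fixed gossip matrix. If the iterates are near consensus and in the domain of an attractor at a late time $n_0$, they fail to be trapped with probability $O(\sum_{n\ge n_0}ne^{-D/a(n)})$. The constant $D$ obtained there deteriorates with $M$, with $d$, and with a condition number attached to the matrix. That paper ends by asking for three things: random gossip, nonlinear gossip, and tighter bounds.

For centralized schemes, trapping bounds appear in \cite{Borkar,Kamal,TB}, and concentration bounds with an exact projection at every step appear in \cite{SBM}. Centralized large deviation exponents go back to \cite{Kushner}; see \cite{DK} for projected schemes and \cite{Hult} for a recent general theory on finite horizons. For nonlinear gossip \cite{MB}, local projections \cite{SB} and random projections \cite{BH}, the ODE method gives almost sure asymptotics. These works assume, respectively, differentiability, a feasible set with interior, and linear regularity. For running averages over random networks, Bajovi\'c \cite{Baj} showed that long disconnections affect the large deviation rate, and gave bounds on it which match for special networks.

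Here we find the best constant $D$ for a general attractor and for gossip that may be both random and nonlinear (Theorem \ref{main}). The setting contains that of \cite{DB}. It needs no stability assumption, no square summability of the stepsizes, no smoothness of the gossip maps and no rate of convergence for them. We know of no earlier exact exponent for random nonlinear gossip, even for one agent projecting on randomly chosen convex sets. One-way polling, which is also mentioned in \cite{DB}, can fall outside our setting. For it the Appendix proves a bound of the same order, without identifying the best constant.

The difficulty is that gossip moves the state by amounts of order one, and that the cost of suppressing it is discontinuous in the state. Lemma \ref{key} handles both by turning the Moreau envelope of a value function into an exponential supermartingale. Such envelopes are a known tool for Hamilton--Jacobi equations \cite{BJ} and have served as Lyapunov functions for stochastic algorithms \cite{DD,Chen}. Our use of relative entropy, and the change of measure in the lower bound, are standard \cite{DE}.

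\section{Algorithm}

Let $\X=\mathbb{R}^{M\times d}$ carry an inner product $\langle\cdot,\cdot\rangle$, not necessarily the usual one, with norm $\|\cdot\|$. Row $i$ of $X(n)\in\X$ is the iterate $x^i(n)$ of agent $i$. The scheme is
\begin{equation}\label{alg}
X(n+1)=f_{\theta_{n+1}}(X(n))+a(n)Y_{n+1},\qquad Y_{n+1}=h(X(n))+\M(n+1),
\end{equation}
with $X(n),\theta_n,\M(n)$ adapted to a filtration $\{\F_n\}$. Put $t(n)=\sum_{m<n}a(m)$. We assume the following.

\begin{itemize}
\item \textbf{(A1)} The maps $f_\theta:\X\to\X$ are indexed by a Polish space $\Theta$, are continuous in $\theta$, and satisfy $\|f_\theta x-f_\theta y\|\le\|x-y\|$. They are paracontractions \cite{EKN}, that is,
\begin{equation}\label{strict}
f_\theta z=z,\quad f_\theta x\ne x\quad\Longrightarrow\quad\|f_\theta x-z\|<\|x-z\|.
\end{equation}
Their set $\Cc$ of common fixed points is nonempty.

\item \textbf{(A2)} There are a Polish space $\Xi$, a law $\mu$ for $\zeta=(\theta,\xi)\in\Theta\times\Xi$, and a measurable $g(x,\zeta)\in\X$ which is $L$-Lipschitz in $x$, such that $h(x)=\int g(x,\zeta)\,d\mu$ and $\int e^{r\|g(0,\zeta)\|}d\mu<\infty$ for all $r$. The first marginal of $\mu$ has full support. The label $\theta_{n+1}$ has this marginal as its law and is independent of $\F_n$. For all $p\in\X$,
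\begin{equation}\label{dom}
\EE\big[e^{\langle p,Y_{n+1}\rangle}\,\big|\,\F_n,\theta_{n+1}\big]\le\int e^{\langle p,\,g(X(n),\theta_{n+1},\xi)\rangle}\mu(d\xi\,|\,\theta_{n+1}).
\end{equation}

\item \textbf{(A3)} The stepsizes are positive and eventually non-increasing, with $\sum_na(n)=\infty$ and $a(n)\log n\to0$. We fix a finite $\beta$ with $0\le\beta\le\liminf_n\big(1/a(n+1)-1/a(n)\big)$.
\end{itemize}

Equality holds in \eqref{dom} when $Y_{n+1}=g(X(n),\zeta_{n+1})$ with $\zeta_n$ i.i.d.\ of law $\mu$. We call this the \emph{i.i.d.\ scheme}. The differences in (A3) converge to $0$ for $a(n)=n^{-\alpha}$ with $0<\alpha<1$, and to $1/a$ for $a(n)=a/n$.

The set $\Cc$ is closed and convex. With $N_\Cc$ denoting its normal cone, the limiting ODE is
\begin{equation}\label{ode}
\dot x\in h(x)-N_\Cc(x),\qquad x\in\Cc.
\end{equation}
We use the following fact \cite[Chapter III]{Brezis}. For a closed convex $\Cc$ and an $L$-Lipschitz $h$, the inclusion \eqref{ode} has a unique locally Lipschitz solution $\Phi_t(x)$, $t\ge0$, from each $x\in\Cc$, and $\Phi_t$ is $e^{Lt}$-Lipschitz. Write $\dot x=h(x)-w$ with $w\in N_\Cc(x)$. For a.e.\ $t$, both $\pm\dot x$ are tangent to $\Cc$. Hence $\dot x\perp w$, and
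\begin{equation}\label{orth}
\|\dot x\|\le\|h(x)\|,\qquad\|w\|\le\|h(x)\|.
\end{equation}

Let $A\subset\Cc$ be a compact asymptotically stable attractor of \eqref{ode}, and put $A^\epsilon=\{x\in\X:\dist(x,A)\le\epsilon\}$. Call a set \emph{gossip invariant} if every $f_\theta$ maps it into itself. Our initial set is any compact gossip invariant neighbourhood $B$ of $A$ such that $B\cap\Cc$ lies in the domain of attraction of $A$. Then $\Phi_t(B\cap\Cc)$ approaches $A$ uniformly as $t\to\infty$.

Two examples show the scope of these assumptions.

\emph{Example 1: the model of \cite{DB}.} Let $f(X)=PX$, with $P$ stochastic, irreducible and aperiodic. Let $\pi$ be its stationary law and $\Pi=\mathbf{1}\pi^T$. Writing $|\cdot|$ for the Euclidean or Frobenius norm, take
\[
\|X\|^2=|\pi^TX|^2+\sum_{k\ge0}|P^k(X-\Pi X)|^2.
\]
Then $\|PX\|^2=\|X\|^2-|X-\Pi X|^2$, which gives (A1). The set $\Cc$ is the consensus subspace and $\Pi$ is the orthogonal projection on it, so \eqref{ode} is the averaged ODE $\dot x=\bar h(x):=\sum_j\pi(j)h^j(x)$. The initial disagreement need not be small: $B$ can contain any compact set whose image under $\Pi$ lies in the domain of attraction.

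The noise in \cite{DB} is a martingale difference with $\|\M(n+1)\|\le K(1+\|X(n)\|)$. It satisfies (A2) with $g=h(x)+K(1+\|x\|)\xi$, where $\xi$ has independent uniform $\pm1$ coordinates in an orthonormal basis. Indeed, a centred vector $Z$ with $\|Z\|\le1$ has
\[
\EE e^{\langle p,Z\rangle}\le\cosh\|p\|\le\EE\cosh\langle p,\xi\rangle=\EE e^{\langle p,\xi\rangle},
\]
by convexity of the exponential and of $u\mapsto\cosh\sqrt u$. The stepsizes in \cite{DB} are eventually decreasing and square summable, so $na(n)^2\to0$ and (A3) holds.

\emph{Example 2: random links and local projections.} Let $\Theta$ be countable. Let row $i$ of $f_\theta(X)$ be the projection of $\sum_jW_\theta(i,j)x^j$ on a closed convex set $\mathcal{K}^i_\theta$. Suppose that the matrices $W_\theta$ are stochastic, with positive diagonals, an irreducible mean and a common stationary law $\pi$, and that $\mathcal{K}=\bigcap_{i,\theta}\mathcal{K}^i_\theta\ne\emptyset$. Take $\|X\|^2=\sum_i\pi(i)|x^i|^2$.

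Jensen's inequality gives $\|W_\theta X\|\le\|X\|$, with equality only if $W_\theta X=X$. Projections are also nonexpansive paracontractions. Applying \eqref{strict} with a common fixed point of the two factors shows that every fixed point of $f_\theta$ is fixed by both, and (A1) follows. The ODE is $\dot x\in\bar h(x)-N_{\mathcal{K}}(x)$.

\section{Preliminaries}

Translate so that $0\in\Cc$. Then $\|f_\theta x\|\le\|x\|$, strictly unless $f_\theta x=x$. The letter $K$ denotes constants that may change from line to line. We work with regular conditional laws, for which \eqref{dom} holds a.s.\ for all $p$ at once. Taking $p$ along the coordinate axes gives constants $K_r$ with
\begin{equation}\label{mom}
\EE\big[\exp\big(r\|Y_{n+1}\|/(1+\|X(n)\|)\big)\,\big|\,\F_n\big]\le K_r,\qquad r>0.
\end{equation}
Since $a(m)/a(m+1)=1+a(m)\big(1/a(m+1)-1/a(m)\big)$, (A3) gives
\begin{equation}\label{steps}
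a(m)/a(n)\le(1+o(1))\,e^{-\beta(t(m)-t(n))}\qquad(n\to\infty),
\end{equation}
uniformly over $m\ge n$ with $t(m)-t(n)$ bounded. Equality holds if the differences in (A3) converge to $\beta$.

A \emph{control} is a law $\nu$ with a bounded density with respect to $\mu$. Let $\Theta_\nu$ be the support of its first marginal, and let $\Cc_\nu\supset\Cc$ be the set of common fixed points of the $f_\theta$, $\theta\in\Theta_\nu$. Put
\[
R(\nu)=\int\log\frac{d\nu}{d\mu}\,d\nu,\qquad h_\nu(x)=\int g(x,\zeta)\,d\nu,
\]
and let $\Phi^\nu$ be the flow of $\dot x\in h_\nu(x)-N_{\Cc_\nu}(x)$ on $\Cc_\nu$. Let $O(x)$ be the closure of the set of all $f_{\theta_k}\circ\dots\circ f_{\theta_1}(x)$, $k\ge0$.

A \emph{path} starts at time $0$ and is a finite, possibly empty, succession of pieces of two kinds.
\begin{itemize}
\item A \emph{jump} goes from $x$ to a point of $O(x)$. It takes no time and costs nothing.
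\item An \emph{arc} starts at a point of some $\Cc_\nu$ and follows $\Phi^\nu$ during an interval $[s,s']$, $s<s'$. It costs $R(\nu)\int_s^{s'}e^{\beta t}dt$.
\end{itemize}
The cost of a path is the sum of the costs of its arcs. The weight $e^{\beta t}$ accounts for the decay of the stepsizes, as in \cite{Kushner,Hult}.

\begin{lemma}\label{jump}
Let $y\in\X$.
(a) If $x'\in O(x)$, there is $y'\in O(y)$ with $\|y'-x'\|\le\|y-x\|$.
(b) For each control $\nu$ there is $y'\in O(y)\cap\Cc_\nu$ with $\|y'-z\|\le\|y-z\|$ for all $z\in\Cc_\nu$.
\end{lemma}

\begin{proof}
For (a), take compositions whose values at $x$ converge to $x'$, and let $y'$ be a limit point of their values at $y$. For (b), consider the closed orbit of $y$ under the maps indexed by $\Theta_\nu$. It is compact and invariant under these maps, and all its points satisfy the inequality. By \eqref{strict}, a point of least norm in it belongs to $\Cc_\nu$.
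\end{proof}

For a unit vector $v$, the variable $Z=\langle v,g(x,\cdot)-h(x)\rangle/(1+\|x\|)$ is centred under $\mu$. By (A2), $\log\int e^{rZ}d\mu\le Kr^2$ for $0<r\le1$, uniformly in $v$ and $x$. The entropy inequality $r\int Z\,d\nu\le R(\nu)+\log\int e^{rZ}d\mu$ therefore gives
\begin{equation}\label{ent}
\|h_\nu(x)-h(x)\|\le(1+\|x\|)\big(Kr+R(\nu)/r\big),\qquad0<r\le1.
\end{equation}
Jumps do not increase the norm. So by \eqref{orth}, \eqref{ent} and Gronwall's inequality, paths $\phi$ with bounded starting point, duration and cost stay in a fixed ball. On their arcs,
\begin{equation}\label{speed}
\|\dot\phi\|\le K(1+R(\nu)).
\end{equation}

\begin{lemma}\label{cheap}
Let $B_0$ be compact and gossip invariant, and let $0<\delta\le T$. There is $c>0$ such that every path from $B_0$ with duration $t\in[\delta,T]$ and cost below $c$ ends within $\delta$ of $\Phi_t(B_0\cap\Cc)$.
\end{lemma}

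\begin{proof}
Here $o(1)$ refers to $c\to0$ and is uniform over such paths $\phi$. Let $\nu$ denote the control in force at a given time, and put $Z_x=\{\zeta:f_\theta x=x\}$. If $x\in\Cc_\nu$, then $\nu(Z_x)=1$, so $R(\nu)\ge-\log\mu(Z_x)$. The function $\mu(Z_x)$ is upper semicontinuous by Fatou's lemma, and is less than $1$ off $\Cc$ by the full support assumption. It is thus bounded away from $1$ on compact sets disjoint from $\Cc$. Hence, for each $\eta>0$, the path spends time $o(1)$ at distance at least $\eta$ from $\Cc$. Together with \eqref{ent} for $r=\sqrt c$, this gives
\begin{equation}\label{small}
\int_0^t\big(\dist(\phi,\Cc)+\|h_\nu(\phi)-h(\phi)\|\big)\,du=o(1).
\end{equation}

In particular $\dist(\phi(u_0),\Cc)=o(1)$ at some time $u_0=o(1)$ inside an arc. Jumps do not increase the distance to $B_0$, so \eqref{speed} gives $\dist(\phi(u_0),B_0)=o(1)$. By compactness, $\phi(u_0)$ is within $o(1)$ of some $y\in B_0\cap\Cc$. Put $\psi(u)=\Phi_u(y)$, so that $\|\phi(u_0)-\psi(u_0)\|=o(1)$.

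Since $\psi\in\Cc$, jumps do not increase $\|\phi-\psi\|$. On an arc write $\dot\phi=h_\nu(\phi)-w'$ and $\dot\psi=h(\psi)-w$. We have $\langle w',\psi-\phi\rangle\le0$ because $\psi\in\Cc_\nu$. We also have $\langle w,\phi-\psi\rangle\le\|w\|\dist(\phi,\Cc)$. By \eqref{orth},
\[
\tfrac12\tfrac{d}{du}\|\phi-\psi\|^2\le L\|\phi-\psi\|^2+K\big(\dist(\phi,\Cc)+\|h_\nu(\phi)-h(\phi)\|\big).
\]
Gronwall's inequality and \eqref{small} finish the proof.
\end{proof}

The next lemma converts costs into probabilities on a finite horizon.

\begin{lemma}\label{key}
Let $B_0$ be compact, let $\Gamma\subset[0,T]\times\X$ be Borel, and let $\delta,\ell\in(0,\infty)$. Suppose that a path from $B_0$ costs at least $\ell$ whenever its duration $s$ and endpoint $z$ satisfy $|s-t|\le\delta$ and $\|z-x\|\le\delta$ for some $(t,x)\in\Gamma$. Then for each $\ell'<\ell$ and all $n$ beyond a deterministic threshold,
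\[
\PP\big((t(m)-t(n),X(m))\in\Gamma\text{ for some }m\ge n\,\big|\,\F_n\big)\le e^{-\ell'/a(n)}\quad\text{on }\{X(n)\in B_0\}.
\]
The threshold does not depend on the law of $X(n)$.
\end{lemma}

\begin{proof}
Decreasing $\delta$, we may assume $e^{-\beta\delta}\ell>\ell'$.

\emph{Step 1: the test function.} For $s\ge0$, let $U_0(s,z)$ be the smaller of $\ell$ and the infimal cost of a path from $B_0$ with duration $s$ and endpoint $z$. Let $U$ be its lower semicontinuous envelope. Then
\begin{align}
U(s,f_\theta z)&\le U(s,z),\label{U1}\\
U(s+r,\Phi^\nu_r(z))&\le U(s,z)+R(\nu)\int_s^{s+r}e^{\beta u}du\qquad(z\in\Cc_\nu).\label{U2}
\end{align}
To see this, take $(s_k,z_k)\to(s,z)$ with $U_0(s_k,z_k)\to U(s,z)$. For \eqref{U1}, append the jump to $f_\theta z_k$. For \eqref{U2}, append the jump from $z_k$ given by Lemma \ref{jump}(b), whose endpoint lies in $\Cc_\nu$ and tends to $z$, and then an arc.

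With $\lambda=e^{-2LT}\delta^2/(2\ell)$, define
\begin{equation}\label{V}
V(t,x)=\min_{s\ge0,\ z\in\X}\Big\{U(s,z)+\frac{(t-s)^2+e^{-2Lt}\|x-z\|^2}{2\lambda}\Big\}.
\end{equation}
Then $V$ is upper semicontinuous, $0\le V\le\ell$, and $V(0,\cdot)=0$ on $B_0$. For $t\le T$, the fraction is at least $\ell$ unless $|t-s|$ and $\|x-z\|$ are both below $\delta$. So the hypothesis gives $V=\ell$ on $\Gamma$. Likewise, for $t\le T$ every minimizer has $|t-s|\le\delta$ and $\|x-z\|\le\delta$.

\emph{Step 2: a pointwise inequality.} Let $t\le T$ and let $(s,z)$ be any minimizer for $(t,x)$. First,
\begin{equation}\label{same}
f_\theta x=x\quad\Longrightarrow\quad f_\theta z=z,
\end{equation}
since otherwise $(s,f_\theta z)$ would do strictly better, by \eqref{strict} and \eqref{U1}. Put
\[
p=\frac{e^{-2Lt}(x-z)}{\lambda},\qquad q=\frac{t-s-Le^{-2Lt}\|x-z\|^2}{\lambda},\qquad\kappa=\kappa(t)=e^{-\beta(t+\delta)}.
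\]
With $Z_x=\{\zeta:f_\theta x=x\}$ as before, we claim that
\begin{equation}\label{HJ}
\int_{Z_x}e^{\kappa(q+\langle p,g(x,\zeta)\rangle)}\,d\mu\le1.
\end{equation}

Let $\nu$ be a control carried by $Z_x$. Then $x\in\Cc_\nu$, and $z\in\Cc_\nu$ by \eqref{same}. Since $x\in\Cc_\nu$, the arc $z_r=\Phi^\nu_r(z)$ satisfies $\frac12\frac{d}{dr}\|z_r-x\|^2\le\langle z_r-x,h_\nu(z_r)\rangle$ a.e. Compare $(s,z)$ with $(s+r,z_r)$ in \eqref{V}, use \eqref{U2}, divide by $r$ and let $r\downarrow0$. This gives
\[
\frac{t-s}{\lambda}+\langle p,h_\nu(z)\rangle\le e^{\beta s}R(\nu).
\]
As $h_\nu$ is $L$-Lipschitz and $s\le t+\delta$, we obtain
\begin{equation}\label{sub}
\kappa\big(q+\langle p,h_\nu(x)\rangle\big)\le R(\nu).
\end{equation}
If $\mu(Z_x)=0$, then \eqref{HJ} is trivial. Otherwise, for large $k$, let $\nu$ have density $I_k^{-1}e^{\kappa\langle p,g(x,\cdot)\rangle}$ on $Z_x\cap\{\|g(x,\cdot)\|\le k\}$ and zero elsewhere, with $I_k$ the normalizing constant. Then $R(\nu)=\kappa\langle p,h_\nu(x)\rangle-\log I_k$, so \eqref{sub} reads $e^{\kappa q}I_k\le1$. Letting $k\to\infty$ proves \eqref{HJ}.

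\emph{Step 3: one iteration.} Put $\gamma=\sqrt{a(n)}$, $t_m=t(m)-t(n)$, and
\[
\Psi_m=V(t_m,X(m))+\gamma\|X(m)\|,\qquad\Delta_m=(\Psi_{m+1}-\Psi_m)/a(m).
\]
We claim that for any $\varrho,\eta>0$, all large $n$ and all $m\ge n$,
\begin{equation}\label{one}
\EE\big[e^{\kappa(t_m)\Delta_m}\,\big|\,\F_m\big]\le e^\eta\qquad\text{if }t_m\le T\text{ and }\|X(m)\|\le\varrho.
\end{equation}
Write $t,x,a,\theta,Y$ for $t_m,X(m),a(m),\theta_{m+1},Y_{m+1}$, and fix a minimizer $(s,z)$ for $(t,x)$. At the new point use $(s,f_\theta z)$ as a competitor in \eqref{V}. Expanding the squares, and using \eqref{U1} and $\|f_\theta x-f_\theta z\|\le\|x-z\|$, we get
\begin{equation}\label{taylor}
\frac{V(t+a,f_\theta x+aY)-V(t,x)}{a}\le q+\langle p_\theta,Y\rangle+Ka(1+\|Y\|^2),
\end{equation}
where $p_\theta=e^{-2Lt}(f_\theta x-f_\theta z)/\lambda$. Both $q$ and $p_\theta$ are uniformly bounded.

The last term of \eqref{taylor} can also be replaced by $K(1+\|Y\|)$. This is clear if $a\|Y\|\le1$, and otherwise the left side is at most $\ell/a\le\ell\|Y\|$. Since $a\le\gamma^2\le1$, it follows that
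\[
\Delta_m\le G+K\min\{\gamma(1+\|Y\|^2),\,1+\|Y\|\},\qquad G:=q+\langle p_\theta,Y\rangle-\frac{\|x\|-\|f_\theta x\|}{\gamma}.
\]
The inequality $e^u\le1+ue^u$ now gives $e^{\kappa\Delta_m}\le e^{\kappa G}+\gamma e^{K(1+\|Y\|)}$. By \eqref{dom} and \eqref{mom}, the expectation in \eqref{one} is at most
\begin{equation}\label{int}
K\gamma+\int\exp\Big(\kappa\Big[q+\langle p_\theta,g(x,\zeta)\rangle-\frac{\|x\|-\|f_\theta x\|}{\gamma}\Big]\Big)d\mu.
\end{equation}

Consider the quadruples $(t,x,s,z)$ with $t\le T$, $\|x\|\le\varrho$ and $(s,z)$ a minimizer for $(t,x)$. They form a compact set, because $U$ is lower and $V$ is upper semicontinuous. Take a convergent sequence of them, with limit $(t,x,s,z)$, and let $\gamma\to0$ along it. If $f_\theta x\ne x$, then $\|f_\theta x\|<\|x\|$ and the integrand in \eqref{int} tends to $0$. If $f_\theta x=x$, then $p_\theta\to p$ by \eqref{same}. The integrands are dominated by $e^{K(1+\|g(0,\zeta)\|)}$. Hence \eqref{int} converges to the left side of \eqref{HJ}, which is at most $1$. By compactness, \eqref{one} follows.

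\emph{Step 4: supermartingales.} The increment of $\log(1+\|X(m)\|)$ is at most $a(m)\|Y_{m+1}\|/(1+\|X(m)\|)$. By \eqref{mom}, Jensen's inequality and $a(m)\le a(n)$, the process
\[
\exp\big([\log(1+\|X(m)\|)-t_m\log K_1]/a(n)\big)
\]
is a supermartingale. By the maximal inequality we can fix $\varrho$, independent of $n$, such that $\|X(m)\|>\varrho$ for some $t_m\le T$ with conditional probability at most $e^{-\ell/a(n)}$.

Next let $b=(1-\eta)e^{-\beta\delta}$, with $0<\eta<1$. By \eqref{steps}, $u_m:=ba(m)/a(n)\le\kappa(t_m)$ for large $n$ and $t_m\le T$. Under the conditions of \eqref{one}, Jensen's inequality gives
\[
\EE[e^{u_m\Delta_m}\,|\,\F_m]\le e^{\eta u_m/\kappa(t_m)}\le\exp\big(\eta e^{\beta T}a(m)/a(n)\big).
\]
So $\exp\big([b\Psi_m-\eta e^{\beta T}t_m]/a(n)\big)$, stopped when $t_m>T$ or $\|X(m)\|>\varrho$, is a supermartingale. We have $\Psi_n\le K\gamma$, while $\Psi_m\ge\ell$ at a visit to $\Gamma$. The probability in the statement is therefore at most
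\[
e^{-\ell/a(n)}+\exp\big(-[b\ell-\eta Te^{\beta T}-K\gamma]/a(n)\big).
\]
For small $\eta$ and large $n$, this is below $e^{-\ell'/a(n)}$.
\end{proof}

Fix $\tau>0$. The exponent and the failure event are
\begin{align*}
S(\epsilon)&=\inf\{\text{cost of a path from $B$, of duration $>\tau$, ending outside $A^\epsilon$}\}\in[0,\infty],\\
\mathcal{E}(n_0)&=\{X(n)\notin A^\epsilon\text{ for some $n$ with }t(n)\ge t(n_0)+\tau\}.
\end{align*}
The function $S$ is non-decreasing, so its left limit $S(\epsilon-)$ equals $S(\epsilon)$ for all but countably many $\epsilon$.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $\epsilon>0$ satisfy $A^\epsilon\subset B$.
\begin{itemize}
\item[(i)] If $\tau$ is so large that $\Phi_t(B\cap\Cc)\subset A^{\epsilon/4}$ for all $t\ge\tau$, then $S(\epsilon-)>0$.
\item[(ii)] For every $0<D<S(\epsilon-)$ and all sufficiently large $n_0$,
\[
\PP\big(\mathcal{E}(n_0)\,\big|\,\F_{n_0}\big)\le e^{-D/a(n_0)}\qquad\text{on }\{X(n_0)\in B\}.
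\]
Moreover, $X(n)\to A$ a.s.\ on the complement of $\mathcal{E}(n_0)$.
\item[(iii)] For the i.i.d.\ scheme, if $1/a(n+1)-1/a(n)\to\beta$, then
\[
\liminf_{n_0\to\infty}\ a(n_0)\log\sup_{x\in B}\PP\big(\mathcal{E}(n_0)\,\big|\,X(n_0)=x\big)\ge-S(\epsilon).
\]
Hence the limit exists and equals $-S(\epsilon)$ for all but countably many $\epsilon$.
\end{itemize}
\end{theorem}

For the bounded noise of \cite{DB}, part (ii) also controls the linearly interpolated iterates considered there. Indeed, if $X(n)\in A^\epsilon$, then the whole segment from $X(n)$ to $f_\theta(X(n))$ lies in $A^\epsilon$, so the interpolation stays within $Ka(n)$ of $A^\epsilon$.

In Example 1, a path of positive duration jumps to consensus and then stays there. Given $B\cap\Cc$, the exponent thus depends on $P$ only through $\pi$. If the agents have conditionally independent $\sigma$-sub-Gaussian noises, we may take $g=h+\sigma\xi$, where $\xi$ has independent standard Gaussian entries. The infimal entropy needed to shift the mean of $\xi$ by $v$ is $|v|^2/2$, and piecewise constant shifts are dense in $L^2$. Hence
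\[
S(\epsilon)=\frac{1}{2\sigma^2\sum_i\pi(i)^2}\ \inf\int_0^Te^{\beta t}|\dot x-\bar h(x)|^2dt,
\]
over $T>\tau$ and absolutely continuous consensus trajectories from $B$ to the complement of $A^\epsilon$. For doubly stochastic $P$ and a given $\bar h$, this grows linearly in $M$. The sub-Gaussian exponent in \cite{DB} carries a factor $M^{-3}$ instead.

With random gossip, the ODE and the noise no longer determine the exponent. Take $M=d=1$, $g\equiv1$, $\beta=0$, $A=\{0\}$, $B=[-1,1]$ and $\epsilon\le1\le\tau$. Let $f_\theta$ be the identity with probability $\omega\in(0,1)$, and $x\mapsto\min(x,0)$ otherwise. A failing path must spend time more than $\epsilon$ in $(0,\infty)$, at cost $\log(1/\omega)$ per unit time, and any such time suffices. So $S(\epsilon)=\epsilon\log(1/\omega)$, whereas projecting at every step gives $S=\infty$.

\section{Proof of the Main result}

\emph{Part (i).} By Lemma \ref{cheap} there is $c>0$ such that paths from $B$ with duration in $[\tau,2\tau]$ and cost below $c$ end in $A^{\epsilon/2}\subset B$. A longer path of cost below $c$ can be cut into parts with durations in $[\tau,2\tau]$. Shifting a part back to time $0$ does not increase its cost, so by induction every part ends in $A^{\epsilon/2}$. Thus $S(\epsilon-)\ge S(\epsilon/2)\ge c$.

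For part (ii) we must verify the hypothesis of Lemma \ref{key}, which also concerns durations slightly below $\tau$.

\begin{lemma}\label{stretch}
If $0<\ell<S(\epsilon-)$, there is $\delta>0$ such that every path from $B$ with duration at least $\tau-\delta$, ending at distance at least $\epsilon-\delta$ from $A$, costs at least $\ell$.
\end{lemma}

\begin{proof}
Choose $\epsilon'<\epsilon$ with $S(\epsilon')>\ell$, and let $\delta<\min(\epsilon-\epsilon',\tau/2)$. Suppose such a path costs less than $\ell$. Its duration is then at most $\tau$.

Put $\eta=3\delta/\tau$ and build a second path from the same point. Imitate each jump by Lemma \ref{jump}(a). For each arc, with control $\nu$ and duration $r$, first jump into $\Cc_\nu$ by Lemma \ref{jump}(b), and then follow $\Phi^\nu$ for time $(1+\eta)r$. The new path has duration above $\tau$ and cost at most $(1+\eta)e^{\beta\eta\tau}\ell$.

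The jumps do not increase the distance between corresponding points of the two paths. By \eqref{speed}, an arc multiplies it by at most $e^{Lr}$ and adds at most $K\eta r(1+R(\nu))$. So the endpoints differ by at most $K\eta$, with $K$ independent of $\delta$ and of the path. For small $\delta$, the new path ends outside $A^{\epsilon'}$ and costs less than $S(\epsilon')$, a contradiction.
\end{proof}

\emph{Part (ii).} Take $D<\ell'<\ell<S(\epsilon-)$. Let $\mathcal{B}_n$ be the event that $X(n)\in B$ and that $X(m)\notin A^\epsilon$ for some $m$ with $t(m)-t(n)\in[\tau,2\tau+1]$. Lemmas \ref{key} and \ref{stretch} give $\PP(\mathcal{B}_n|\F_n)\le e^{-\ell'/a(n)}$ for large $n$.

Suppose that $X(n_0)\in B$ and that $\mathcal{E}(n_0)$ occurs, first at index $m$. If $t(m)-t(n_0)\le2\tau+1$, then $\mathcal{B}_{n_0}$ occurs. Otherwise choose $n$ with $t(m)-t(n)\in[\tau,\tau+1]$. Then $n<m$ and $t(n)>t(n_0)+\tau$, so $X(n)\in A^\epsilon\subset B$ and $\mathcal{B}_n$ occurs. Hence, on $\{X(n_0)\in B\}$,
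\begin{equation}\label{sum}
\PP(\mathcal{E}(n_0)|\F_{n_0})\le\sum_{n\ge n_0}e^{-\ell'/a(n)}\le e^{-D/a(n_0)}\sum_{n\ge n_0}e^{-(\ell'-D)/a(n)}.
\end{equation}
The last series converges because $a(n)\log n\to0$, so it is at most $1$ for large $n_0$.

Now replace $\epsilon$ by any smaller $\epsilon'$, and $\tau$ by a value for which (i) applies to $\epsilon'$. By the Borel--Cantelli lemma, a.s.\ only finitely many of the corresponding events $\mathcal{B}_n$ occur. Off the original event $\mathcal{E}(n_0)$ the iterates eventually stay in $B$, and therefore eventually stay in $A^{\epsilon'}$. This proves convergence to $A$.

\emph{Part (iii).} Fix a path admitted in the definition of $S(\epsilon)$; if there is none, there is nothing to prove. Let its $j$th piece go from $y_{j-1}$ at time $s_{j-1}$ to $y_j$ at time $s_j$, at cost $c_j$, for $1\le j\le J$. We construct closed balls $Q_j$ of radius $\delta_j>0$ about $y_j$, and deterministic indices $n_j$ with $t(n_j)-t(n_0)\to s_j$, such that
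\begin{equation}\label{piece}
\liminf_{n_0\to\infty}\ a(n_0)\log\inf_{x\in Q_{j-1}}\PP\big(X(n_j)\in Q_j\,\big|\,X(n_{j-1})=x\big)\ge-c_j.
\end{equation}
The radii are chosen backwards, beginning with a ball $Q_J$ disjoint from $A^\epsilon$.

Suppose piece $j$ is a jump. Some composition of $k$ maps sends $y_{j-1}$ to distance less than $\delta_j/3$ from $y_j$. By continuity and full support, $k$ random maps do the same with a fixed positive probability. Put $\delta_{j-1}=\delta_j/3$ and $n_j=n_{j-1}+k$. The sum of $a(m)\|Y_{m+1}\|$ over these $k$ steps tends to $0$ in probability, uniformly over $x\in Q_{j-1}$. By nonexpansiveness, the probability in \eqref{piece} stays bounded away from $0$, as required.

Suppose piece $j$ is an arc with control $\nu$ and duration $r$. Let $n_j$ be the first index with $t(n_j)-t(n_{j-1})\ge r$. Let $\PP_\nu$ be the law under which the $\zeta_m$ are i.i.d.\ with law $\nu$. Since $d\nu/d\mu$ is bounded, this scheme satisfies (A1) and (A2) with $\Theta_\nu,\Cc_\nu,h_\nu$ in place of $\Theta,\Cc,h$. Balls about $y_{j-1}\in\Cc_\nu$ are gossip invariant for it.

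Apply Lemma \ref{cheap} to this scheme, with $B_0=Q_{j-1}$ and $\delta=\delta_{j-1}\le r/2$. Its sufficiently cheap paths with duration in $[r-\delta,r+2\delta]$ end within $K\delta$ of $y_j$, with $K$ independent of $\delta$. Choose $\delta$ with $(K+1)\delta<\delta_j$. Lemma \ref{key}, with $\Gamma=[r,r+\delta]\times(\X\setminus Q_j)$, then shows that the event $H=\{X(n_j)\in Q_j\}$ has $\PP_\nu(H)\to1$, uniformly over $x\in Q_{j-1}$. The data processing inequality for relative entropy gives
\[
\PP_\nu(H)\log\frac{1}{\PP(H)}\le(n_j-n_{j-1})R(\nu)+\log2.
\]
By the equality case of \eqref{steps},
\[
a(n_0)(n_j-n_{j-1})=\sum_{m=n_{j-1}}^{n_j-1}\frac{a(n_0)}{a(m)}\,a(m)\longrightarrow\int_{s_{j-1}}^{s_j}e^{\beta t}dt.
\]
This proves \eqref{piece} for arcs.

Since $s_J>\tau$, the event $\{X(n_J)\in Q_J\}$ implies $\mathcal{E}(n_0)$ for large $n_0$. Start from $y_0\in B$ and combine the bounds \eqref{piece} by the Markov property. The lower limit in (iii) is then at least $-\sum_jc_j$. Optimizing over the path gives $-S(\epsilon)$, and the last assertion follows from (ii). \hfill$\square$

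\section{Future directions}

The threshold on $n_0$ in Theorem \ref{main} comes from a compactness argument and is not explicit. An error bound for the maps $f_\theta$ might make it so. The subexponential factor in the failure probability also remains to be found.

The proof uses an inner product for which all the gossip maps are nonexpansive. It does not give the exact exponent for general random stochastic matrices, and it does not cover the nonconvex fixed point sets allowed in \cite{MB} or the additional time scale used in \cite{SB}. Noise with only some finite exponential moments, as in \cite{Kamal,TB}, would seem to require jumps of positive cost in the control problem.

\bigskip
\noindent\textbf{APPENDIX}
\medskip

In one-way polling, each agent averages its iterate with that of a randomly chosen neighbour. The resulting matrices need not satisfy (A1). Asymptotics for random stochastic weights are studied in \cite{MBF}; we give a trapping bound. Consider the adapted recursion
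\[
X(n+1)=W(n+1)X(n)+a(n)\big(h(X(n))+\M(n+1)\big).
\]
Here the $W(n)$ are i.i.d.\ stochastic matrices with positive diagonals and irreducible mean $P$, and $W(n+1)$ is independent of $(\F_n,\M(n+1))$. Row $i$ of $h(X)$ is $h^i(x^i)$, with $h^i$ being $L$-Lipschitz. The noise is a martingale difference with $|\M(n+1)|\le K(1+|X(n)|)$, and (A3) holds. Let $\pi$ and $\bar h$ be as in Example 1. In this Appendix, $\Phi$ is the flow of $\dot x=\bar h(x)$ on $\mathbb{R}^d$, $A$ is a compact asymptotically stable attractor, and $B'$ is a compact subset of its domain of attraction.

\begin{theorem}
For each $\epsilon>0$ there are $\delta,\tau,D>0$ with the following property. For large $n_0$, on the event that all the $x^i(n_0)$ are within $\delta$ of one point of $B'$,
\[
\PP\big(x^i(n)\in A^\epsilon\text{ for all $i$ and all $n$ with }t(n)\ge t(n_0)+\tau\,\big|\,\F_{n_0}\big)\ge1-e^{-D/a(n_0)}.
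\]
\end{theorem}

\begin{proof}
Decreasing $\epsilon$ and enlarging $B'$, assume $A^\epsilon\subset B'$. Choose $\tau\ge1$ with $\Phi_t(B')\subset A^{\epsilon/2}$ for $t\ge\tau$. Put $T=2\tau+1$ and $\delta=\epsilon e^{-LT}/4$. Stochastic matrices are nonexpansive for the norm $|X|_\infty=\max_i|x^i|$.

Suppose $|X(n)-\mathbf{1}y^T|_\infty\le\delta$ for some $\F_n$-measurable $y\in B'$. On the window $t(m)-t(n)\le T$, the iterates and the noise are bounded by a constant. Put $y_m=\Phi_{t(m)-t(n)}(y)$ and $e_m=|X(m)-\mathbf{1}y_m^T|_\infty$. Cut the window into blocks of $k$ steps. For a complete block starting at $m$, let $\alpha=t(m+k)-t(m)$ and $W_j=W(m+k)\cdots W(j+2)$, an empty product being the identity. Unrolling the recursion gives $e_{m+k}\le(1+L\alpha)e_m+K\alpha^2+Z_m$, where
\[
Z_m=\Big|\sum_{j=m}^{m+k-1}a(j)\Big(W_j\big(h(\mathbf{1}y_m^T)+\M(j+1)\big)-\mathbf{1}\bar h(y_m)^T\Big)\Big|_\infty\le Kka(m).
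\]

We claim that $\EE[Z_m|\F_m]\le K\sqrt k\,a(m)$. The noise terms are orthogonal, because $\M(j+1)$ is centred given $\F_j$ and all later matrices. For the other terms, row $i$ of $W_j$ is the conditional law, given the matrices, of the position after $m+k-1-j$ steps of a walk from $i$ that uses $W(m+k),W(m+k-1),\dots$ in turn. Unconditionally, this walk is a Markov chain with the irreducible aperiodic kernel $P$. Jensen's inequality and the geometric decay of its correlations give the claim.

By monotonicity of the stepsizes, the sum of $ka(m)$ over the blocks is at most $T+ka(n)$. Fix $k$ so large that the conditional means of the $Z_m$ sum to at most $\delta/4$ for large $n$. The squares of the bounds $Kka(m)$ sum to $O(a(n))$. By Azuma's inequality, $\sum Z_m\le\delta/2$ except with probability $e^{-c/a(n)}$, for some $c>0$. Inside a block, $e_m$ grows by at most $Kka(n)$. So Gronwall's inequality gives $e_m\le\epsilon/2$ throughout the window. All agents are then in $A^\epsilon$ whenever $\tau\le t(m)-t(n)\le T$.

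Let $n'$ be the first index with $t(n')-t(n)\ge\tau$. To restart at $n'$ with $y=x^1(n')\in B'$, we need the agents' iterates to have diameter at most $\delta$ at that time. By irreducibility and the positive diagonals, there are $k'$ and $w>0$ such that, with positive probability, a product of $k'$ of the matrices has all entries at least $w$. Such a product shrinks diameters by the factor $1-w$.

Consider the last $\lfloor\eta/a(n)\rfloor$ steps before $n'$, for a small $\eta>0$. Their increments add at most $K\eta\le\delta/2$ to the diameter. By Hoeffding's inequality, and after decreasing $c$, they contain at least $c/a(n)$ disjoint products of the above kind, except with probability $e^{-c/a(n)}$. The diameter at $n'$ is then at most $\delta$ for large $n$.

The successive windows cover all times from $t(n_0)+\tau$ on. The total failure probability is at most $\sum_{n\ge n_0}2e^{-c/a(n)}$, and we conclude as in \eqref{sum}.
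\end{proof}

\end{document}
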